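\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\qu}{\mathrm{qu}}
\newcommand{\ns}{\mathrm{ns}}
\newcommand{\opt}{\underline{C}}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\begin{document}
\title{The Worst-Case Duality Gap of Constrained POMDPs with Quantum or
No-Signaling Sources but No Common Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khan and Subramanian proved strong duality for cooperative constrained POMDPs in which the whole team draws its policy-profile from one common lottery. We ask whether stronger physical resources, shared only by proper subsets of the $N$ agents, can replace that lottery. The agents choose their policies using independent sources, which may be classical, entangled, or arbitrary no-signaling devices of which identical copies can be made. For costs normalized to $[0,1]$, one constraint, a fixed Slater margin $\zeta\in(0,1)$, and sources that each reach at most $N-1$ agents, the worst-case duality gap is $(1+o(1))\zeta^{-1}\sqrt{2/(\pi N)}$ in all three cases. For classical or entangled sources that reach at most $k<N$ agents, a fixed number of constraints and a fixed $\zeta\le1/2$, the worst-case gap has order $\sqrt{1-k/N}$. The main step shows that, without a common source, classical majority voting is an asymptotically optimal way to agree on a fair coin, even among no-signaling protocols.
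\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{agrangian} duality is the standard route to planning and learning under constraints. A single agent can randomize between policies, so its achievable cost vectors form a convex set and constraints can be priced by multipliers. In a team, randomizing between policy-profiles requires that all agents make the same random choice. Khan and Subramanian \cite{KS} allow this, and prove strong duality for the cooperative multi-agent constrained POMDP (MA-C-POMDP) over mixtures of policy-profiles.

A mixture needs a source that reaches every agent. If the team has no such source, one may hope to compensate by giving its subgroups something stronger than shared random numbers. Entanglement is a natural candidate, since in some team problems it outperforms even a team-wide lottery \cite{DK}. No-signaling devices can be stronger still. In this work, we determine how much of the theorem of \cite{KS} these resources can recover. With one constraint and subgroups of size $N-1$, they leave the same worst-case gap as classical randomness, including the leading constant.

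\begin{rem}
Throughout, the sources are independent and are delivered directly to the agents. No intermediate node combines sources, and the agents do not communicate while choosing their policies.
\end{rem}

\subsection{Related Work}
\subsubsection{Constrained and Non-Classical Teams}
With only private randomization, constrained teams can have a positive duality gap \cite{Alatur,Chen}, while with a common lottery they cannot \cite{KS}. Quantum and no-signaling relaxations of team problems are surveyed in \cite{SY}; see \cite{DK,BTK} for the quantum advantage in teams. Those works place no limit on the number of agents that one source may reach.

\subsubsection{Agreement Without a Common Source}
Suppose that $N$ agents try to output the same fair bit, and that every source misses at least one of them. Let $\delta$ be the probability that they disagree. For classical sources, the two unanimous events are subsets of a product space at Hamming distance at least two. Minimizing $\delta$ is then a vertex-isoperimetric problem of the kind solved by Harper \cite{Harper66,Harper99}, and majority voting gives $\delta\sim\sqrt{2/(\pi N)}$. Brice, Henzinger and Thejaswini \cite{BHT} develop a general theory of games with partially shared classical randomness and solve the three-agent case exactly.

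Non-classical sources have no underlying product space of values. Perfect agreement is nevertheless impossible for three agents in every generalized probabilistic theory \cite{HLP}. The inflation technique, which rewires copies of the sources, gives quantitative and multipartite versions of such statements \cite{WSF,Gisin,CWR}. Rewiring one source at a time yields $\delta=\Omega(1/N)$. The covariance constraints for quantum networks \cite{Aberg} give the same order. So would Finner's inequality \cite{Finner}, which Renou et al.\ \cite{Renou} proved for bipartite quantum sources and conjectured for all no-signaling theories: here it reads $\delta\ge1-2^{-1/(N-1)}$. We know of no earlier bound of larger order than $1/N$ for either quantum or no-signaling sources.

\subsection{Contribution}
Theorem \ref{thm:agree} improves the lower bound from order $1/N$ to $(1-o(1))\sqrt{2/(\pi N)}$ for all no-signaling sources, which matches majority voting. It also gives the optimal order $\sqrt{1-k/N}$ for quantum sources that reach at most $k$ agents. Theorem \ref{thm:gap} converts these bounds into duality gaps of five-state MA-C-POMDPs and gives upper bounds valid for every model. The upper bounds use the familiar majority rule. The new content is in the non-classical lower bounds.

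The method is to wire some agents, called teachers, to different combinations of source copies. Their outputs estimate the effect of each source on the remaining agents. No-signaling forces that effect to be paid for by disagreement. Several tools are borrowed. Copying sources comes from inflation \cite{WSF}, and treating a no-signaling strategy as a function with a query budget is as in \cite{CMS}. Estimating low-degree coefficients from samples is as in \cite{LMN}. Lemma \ref{lem:stable} is analogous to Peres's noise-stability bound \cite{Peres}. The last step toward the sharp constant follows Bobkov's proof of Gaussian isoperimetry \cite{Bobkov} and its martingale form \cite{BM}.

\subsection{Organization}
Section \ref{sec:model} describes the team and its sources, and Section \ref{sec:problem} defines the duality gap. Section \ref{sec:gap} contains the results, and Section \ref{sec:conclusion} lists what remains open. Appendix \ref{app:facts} states the cited facts. Appendix \ref{app:sharp} proves the sharp constant.

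\subsection{Notation}
\begin{itemize}
\item We write $[n]=\{1,\dots,n\}$. Inequalities between vectors hold in each coordinate.
\item A \emph{$u$-random subset} of a finite set contains each element independently with probability $u$.
\item $\M_1(\mathcal W)$ is the set of Borel probability measures on $\mathcal W$.
\item Symbols introduced in Appendix \ref{app:sharp} are local to it.
\end{itemize}

\section{Model}\label{sec:model}
We consider $N\ge3$ agents and an integer $1\le k<N$, and put $\varepsilon=1-k/N$.
\begin{itemize}
\item \textbf{Team Problem}: The MA-C-POMDP is that of \cite{KS}. Actions are finite, observations are countable, and the discount factor is $\alpha\in(0,1)$. Agent $i$ uses a behavioral policy in $\U^{(i)}$, and $\U=\prod_i\U^{(i)}$. Given an immediate objective cost $c$ and a vector $d$ of $K\ge1$ immediate constraint costs, a mixture $\mu\in\M_1(\U)$ has normalized costs
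\[
\big(\wh C(\mu),\wh D(\mu)\big)=(1-\alpha)\,\E^{\mu}\sum_{t\ge1}\alpha^{t-1}\big(c(S_t,A_t),d(S_t,A_t)\big).
\]
\begin{assumption}\label{as:costs}
The function $c$ and all coordinates of $d$ take values in $[0,1]$.
\end{assumption}

\item \textbf{Sources}: There is a finite set $\J$ of sources. Source $j$ reaches a set $E_j\subseteq[N]$ with $|E_j|\le k$, and \emph{misses} the other agents. The team may choose $\J$ and the sets $E_j$. Before time 1, each agent $i$ produces an output $Y_i$ from the sources that reach it. When $Y_i\in\U^{(i)}$, the joint law of the outputs is a mixture.

\item \textbf{Classical Protocols}: The sources are independent random variables, and $Y_i$ is a measurable function of those that reach $i$.

\item \textbf{Quantum Protocols}: Source $j$ is a quantum state with one subsystem for each agent in $E_j$. The joint state is the tensor product over $j$. Each agent performs an arbitrary joint measurement on its subsystems. Dimensions are unrestricted.

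\item \textbf{No-Signaling Protocols}: Suppose that each source is available in copies numbered by $\mathbb N$. A \emph{wiring} $s\in\mathbb N^{\J}$ tells an agent which copy of each source to use. A no-signaling protocol specifies a joint law of the outputs for every choice of wirings $s^1,\dots,s^N$, subject to three conditions.
\begin{enumerate}
\item[(P1)] \emph{No signaling.} For $I\subseteq[N]$, the law of $(Y_i)_{i\in I}$ depends only on the entries $s^i_j$ with $i\in I\cap E_j$.
\item[(P2)] \emph{Identical copies.} For each $j$, applying one permutation of $\mathbb N$ to $s^1_j,\dots,s^N_j$ leaves the law unchanged.
\item[(P3)] \emph{Independence.} If $s^i_j\ne s^{i'}_j$ for all $j$, then $Y_i$ and $Y_{i'}$ are independent.
\end{enumerate}
The law that the protocol \emph{generates} is the one in which everyone uses copy 1 of every source.
\end{itemize}

Classical and quantum protocols satisfy (P1)--(P3): prepare independent copies of each source, and let each agent apply its rule to its own share of the selected copies. No share is used twice, so nothing is cloned. The generated sets of mixtures therefore satisfy
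\[
\M_\cl\subseteq\M_\qu\subseteq\M_\ns\subseteq\M_1(\U).
\]
Each class of protocols is preserved when the agents post-process their outputs with private randomness.

\section{Optimization Problem}\label{sec:problem}
Given a threshold $\breve D\in\mathbb R^K$ and a class $*\in\{\cl,\qu,\ns\}$, define
\[
\opt=\inf\{\wh C(\mu):\mu\in\M_1(\U),\ \wh D(\mu)\le\breve D\},\qquad
\opt_*=\inf\{\wh C(\mu):\mu\in\M_*,\ \wh D(\mu)\le\breve D\},
\]
with $\inf\emptyset=\infty$. The Lagrangian is $\wh L(\mu,\lambda)=\wh C(\mu)+\langle\lambda,\wh D(\mu)-\breve D\rangle$. Each $\M_*$ contains all point masses, so the infimum of $\wh L(\cdot,\lambda)$ over $\M_*$ equals its infimum over $\M_1(\U)$. By Proposition \ref{prop:KS},
\[
\sup_{\lambda\ge0}\inf_{\mu\in\M_*}\wh L(\mu,\lambda)=\opt .
\]
Hence $\opt_*-\opt$ is the duality gap of the problem restricted to $\M_*$.

\begin{assumption}[Slater Margin $\zeta\in(0,1)$]\label{as:slater}
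Some $\mu_0\in\M_1(\U)$ satisfies $\wh D(\mu_0)\le\breve D-\zeta\one$.
\end{assumption}

The \emph{worst-case duality gap} is
\[
\Gamma_*=\Gamma_*(N,k,K,\zeta)=\sup\ \min\{1,\opt_*-\opt\},
\]
where the supremum is over models and thresholds with $N$ agents and $K$ constraints that satisfy Assumptions \ref{as:costs} and \ref{as:slater}. The truncation at 1 matters only when the restricted problem is infeasible.

\section{Characterization of the Duality Gap}\label{sec:gap}
\begin{thm}[Worst-Case Duality Gap]\label{thm:gap}
Let $N\ge3$, $1\le k<N$, $K\ge1$ and $\zeta\in(0,1)$.
\begin{enumerate}
\item[(a)] $\Gamma_\ns\le\Gamma_\qu\le\Gamma_\cl\le\lceil\log_2(K+1)\rceil\sqrt{2(1-k/N)}/\zeta$.
\item[(b)] If $\zeta\le1/2$, then $\Gamma_\qu\ge\min\{1/8,\ \sqrt{1-k/N}/(300\zeta)\}$.
\item[(c)] If $\zeta\le1/2$, then $\Gamma_\ns\ge\min\{1/8,\ 1/(300\zeta\sqrt{k+1})\}$.
\item[(d)] For fixed $\zeta$ and each $*\in\{\cl,\qu,\ns\}$,
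\[
\lim_{N\to\infty}\sqrt N\;\Gamma_*(N,N-1,1,\zeta)=\frac1\zeta\sqrt{\frac2\pi}.
\]
\end{enumerate}
For every discount factor, the lower bounds hold already for fully observed models with at most five states and three actions per agent, in which $\mu_0$ is a deterministic profile.
\end{thm}

\begin{proof}
(a) Let $m=\lceil\log_2(K+1)\rceil$, take $n$ and $\beta_n$ from Lemma \ref{lem:threshold}, and put $\eta=m\beta_n$. We show that
\begin{equation}\label{eq:upper}
\Gamma_\cl\le\eta/\zeta .
\end{equation}
This suffices because $\beta_n\le n^{-1/2}\le\sqrt{2\varepsilon}$. We may assume $\eta<\zeta$. Mix an optimal mixture with $\mu_0$, giving $\mu_0$ the weight $x=\eta(1-\zeta)/((1-\eta)\zeta)\le1$. Proposition \ref{prop:atoms} then gives a mixture $\nu$ with at most $K+1$ atoms such that $\wh C(\nu)\le\opt+x$ and $\wh D(\nu)\le\breve D-x\zeta\one$. By Lemma \ref{lem:threshold}, some $\mu\in\M_\cl$ has the form $(1-\eta)\nu+\eta\nu'$ with $\nu'\in\M_1(\U)$. The two assumptions imply $\breve D\ge\zeta\one$, so
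\[
\wh D(\mu)\le\breve D+\eta(\zeta\one-\breve D)\le\breve D,\qquad
\wh C(\mu)\le\opt+(1-\eta)x+\eta=\opt+\eta/\zeta .
\]

In all the lower-bound examples, the initial state is fixed and the first joint action determines an \emph{outcome}. The system then moves to an absorbing state that records the outcome. The costs of the outcome are charged at every time, including time 1. Thus $(\wh C,\wh D)$ is the expected cost of the outcome, whatever $\alpha$ is. We use one constraint, repeated if $K>1$.

(b), (c) The actions are $\pm1$, the threshold is $\zeta$, and the costs are
\[
\begin{array}{c|ccc}
\text{outcome}&\text{all }{+1}&\text{all }{-1}&\text{disagreement}\\\hline
(c,d)&(0,2\zeta)&(1,0)&(1,1).
\end{array}
\]
The profile ``all $-1$'' has margin $\zeta$. Let $p$ and $\delta$ be the probabilities of the first and last outcomes. Feasibility means $2\zeta p+\delta\le\zeta$, and the objective is $1-p$. Hence $\opt=1/2$, and a feasible mixture has excess cost $g=1/2-p\ge\delta/(2\zeta)$.

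If $g\le1/8$, then $p\in[3/8,1/2]$ and $\delta\le1/8$. The mean $b$ of agent 1's first action then satisfies $b^2\le1/16$. Applying parts (b) and (a) of Theorem \ref{thm:agree} to the first actions gives the two bounds.

(d) The upper bound is \eqref{eq:upper} with $m=1$ and $n=N$. For the lower bound, fix $\lambda>0$ and $0<x<\min\{\zeta,1-\zeta\}$ with $\lambda(\zeta+x)<1$. The actions are $+1,-1,0$, the threshold is $\zeta$, and the costs are
\[
\begin{array}{c|cccc}
\text{outcome}&\text{all }{+1}&\text{all }{-1}&\text{all }0&\text{disagreement}\\\hline
(c,d)&(0,\zeta+x)&(2\lambda x,\zeta-x)&(1,0)&(1,1).
\end{array}
\]
The profile ``all $0$'' has margin $\zeta$. If the outcomes have probabilities $p_+,p_-,p_0,\delta$, then
\begin{equation}\label{eq:excess}
\wh C-\lambda x=\lambda(\zeta-\wh D)+p_0(1-\lambda\zeta-\lambda x)+\delta\big(1+\lambda(1-\zeta-x)\big).
\end{equation}
For a feasible mixture, all three terms are non-negative. They vanish when $p_+=p_-=1/2$, so $\opt=\lambda x$.

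For each $N$, choose a feasible mixture in $\M_\ns$ with cost at most $\opt_\ns+1/N$. By (a), the left side of \eqref{eq:excess} tends to zero. Therefore $p_0,\delta\to0$ and $\wh D\to\zeta$, which forces $p_+,p_-\to1/2$. Relabel action $0$ as $-1$, which cannot increase disagreement. Theorem \ref{thm:agree}(c) and \eqref{eq:excess} give
\[
\liminf_{N\to\infty}\sqrt N\,\Gamma_\ns\ge\big(1+\lambda(1-\zeta-x)\big)\sqrt{2/\pi}.
\]
Let $x\downarrow0$ and then $\lambda\uparrow1/\zeta$.
\end{proof}

\begin{rem}
Only the first actions matter in these examples. Their excess costs therefore persist if the agents may continue to use the sources during play.
\end{rem}

\begin{lem}[Classical Threshold Protocol]\label{lem:threshold}
Let $n=\lfloor1/\varepsilon\rfloor$ and $\beta_n=2^{-(n-1)}\binom{n-1}{\lfloor(n-1)/2\rfloor}$. For each mixture $\nu$ with at most $2^m$ atoms, $m\ge1$, some $\mu\in\M_\cl$ satisfies $\mu\ge(1-m\beta_n)\nu$ as measures.
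\end{lem}
\begin{proof}
The case $n=1$ is trivial, so let $n\ge2$. Choose $n$ disjoint groups of $N-k$ agents, and let source $a$ reach everyone outside group $a$. Each agent is missed by at most one source. Source 1 carries a uniform number in $[0,1]$, and each other source carries a fair bit in $\{0,1\}$. Their sum $W$ has density at most $\beta_n<1$.

Each agent substitutes $1/2$ for its missing summand, if any, and compares the sum with a threshold $z$. Everyone answers ``above'' if $W>z+1/2$, and ``below'' if $W<z-1/2$. These two events have total probability at least $1-\beta_n$. By continuity, $z$ can be chosen to split that total in any prescribed proportion.

Place the atoms of $\nu$ at the leaves of a binary tree of depth $m$. Let the sources carry $m$ independent sets of summands, one for each level. At each node, use the proportion prescribed by $\nu$. All agents then reach a given leaf with probability at least $(1-\beta_n)^m\ge1-m\beta_n$ times its weight.
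\end{proof}

\begin{thm}[Agreement Without a Common Source]\label{thm:agree}
Consider a no-signaling protocol with $N\ge3$ agents, outputs in $\{\pm1\}$, and sources that reach at most $k<N$ agents. Under the generated law, let $b=\E Y_1$ and let $\delta$ be the probability that the outputs are not all equal.
\begin{enumerate}
\item[(a)] $\delta\ge(1-b^2)/(61\sqrt{k+1})$.
\item[(b)] If the protocol is quantum, then $\delta\ge(1-b^2)\sqrt{1-k/N}/140$.
\item[(c)] Along any sequence of no-signaling protocols with $N\to\infty$, $k=N-1$ and $b\to0$, we have $\liminf\delta\sqrt N\ge\sqrt{2/\pi}$.
\end{enumerate}
\end{thm}

The proof uses the following quantities. For distinct agents $i,i'$ and $S\subseteq\J$, let $R_{ii'}(S)$ be $\E[Y_iY_{i'}]$ when their wirings coincide exactly on $S$. By (P1) and (P2), this is well defined and symmetric in $i,i'$. Put $R=R_{12}$ and $b_i=\E Y_i$.

The same two conditions show that agents with a common wiring disagree with probability at most $\delta$, however the others are wired. Replacing one member of a pair by a third agent thus changes the correlation by at most $2\delta$. Any two pairs are connected by at most two replacements. Together with (P3), this gives
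\begin{equation}\label{eq:basic}
|R_{ii'}(S)-R(S)|\le4\delta,\qquad R(\J)\ge1-2\delta,\qquad R(\emptyset)=b_1b_2\le b^2+2\delta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:agree}]
(a) Every source misses one of the first $k+1$ agents. Partition $\J$ into $k+1$ groups accordingly. Lemma \ref{lem:stable} with $S_0=\emptyset$ and \eqref{eq:basic} give $1-b^2-4\delta\le57\delta\sqrt{k+1}$.

(b) Draw $n=\lceil1/\varepsilon\rceil\le N$ agents independently and uniformly, and let $S_0$ be the set of sources that reach all of them. Each source belongs to $S_0$ with probability at most $(1-\varepsilon)^n\le1/e$. Group the other sources by the first drawn agent that they miss. Lemma \ref{lem:stable} gives
\begin{equation}\label{eq:drop}
1-2\delta-\E R(S_0)\le57\delta\sqrt n .
\end{equation}

We bound $\E R(S_0)$ by the Hilbert-space form of the Efron--Stein decomposition \cite{ES}; compare \cite{Aberg}. Purify source $j$ to a unit vector $\psi_j$, giving the purifying system to no agent, and let $\Psi=\bigotimes_j\psi_j$. The output of agent $i$ is described by a self-adjoint contraction $O_i$. Let $\Pi_j$ be the projection onto $\psi_j$ in factor $j$. For $j\notin S$, agents 1 and 2 use separate copies of source $j$, so their operators are averaged over $\psi_j$ separately. Hence
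\[
R(S)=\Big\langle O_1\Psi,\ \prod_{j\notin S}\Pi_j\,O_2\Psi\Big\rangle .
\]
The $\Pi_j$ commute. On the joint eigenspace where $\Pi_j=0$ exactly for $j\in I$, the operator $\E\prod_{j\notin S_0}\Pi_j$ has eigenvalue $\pr(I\subseteq S_0)$. This is 1 on the span of $\Psi$, and at most $1/e$ on all other eigenspaces. Since $\|O_i\Psi-b_i\Psi\|^2\le1-b_i^2$,
\[
\E R(S_0)\le b_1b_2+e^{-1}\sqrt{(1-b_1^2)(1-b_2^2)}\le b_1b_2+e^{-1}(1-b_1b_2).
\]
With \eqref{eq:basic} and \eqref{eq:drop}, we obtain $(1-1/e)(1-b^2)\le61\delta\sqrt n\le61\delta\sqrt{2/\varepsilon}$, which implies (b).

(c) This is proved in Appendix \ref{app:sharp}.
\end{proof}

\begin{lem}[Stability Under Rewiring]\label{lem:stable}
In the setting of Theorem \ref{thm:agree}, let $S_0,G_1,\dots,G_n$ be disjoint, possibly empty, sets of sources, with $n\le N$. Suppose that for each $a$, some agent is missed by all sources in $G_a$. Put $\rho(u)=\E R(S_0\cup\bigcup_{a\in I}G_a)$, where $I$ is a $u$-random subset of $[n]$. For $0\le u\le1/2$,
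\[
|\rho(u)-\rho(0)|\le40\delta\sqrt{nu},\qquad|\rho(1)-\rho(1-u)|\le40\delta\sqrt{nu}.
\]
In particular, $|\rho(1)-\rho(0)|\le57\delta\sqrt n$.
\end{lem}
\begin{proof}
Fix $u\in(0,1)$ and let $p=\min\{u,1-u\}$. Generate $I$ in two stages. First, declare each index independently active with probability $2p$, included with probability $u-p$, or excluded with probability $1-u-p$. Then give each active index a fair sign $x_a$, and include it if $x_a=1$. Let $S=S_0\cup\bigcup_{a\in I}G_a$. Averaging over the status of each index in turn gives
\[
\E\Big[R(S)\sum_{a\text{ active}}x_a\Big]
=p\sum_{a=1}^n\E\big[R(S\cup G_a)-R(S\setminus G_a)\big]=p\,\rho'(u).
\]
Condition on the first stage, and let $t\le N$ be the number of active indices. Split them into at most five batches of size at most $\lfloor N/3\rfloor$. Apply Lemma \ref{lem:hadamard} to each batch, conditionally on the other signs. By Cauchy--Schwarz, the resulting bounds add up to at most $6\delta\sqrt{5t}$. Since $\E t=2pn$, we get $|\rho'(u)|\le20\delta\sqrt{n/p}$. Integration finishes the proof.
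\end{proof}

\begin{lem}[Hadamard Wiring]\label{lem:hadamard}
Let $S_0,G_1,\dots,G_t$ be as in Lemma \ref{lem:stable}, with $1\le t\le N/3$. For $x\in\{\pm1\}^t$, put $S(x)=S_0\cup\bigcup_{a:x_a=1}G_a$. If $x$ is uniform, then
\[
\Big|\E\Big[R(S(x))\sum_{a=1}^tx_a\Big]\Big|\le6\delta\sqrt t .
\]
\end{lem}
\begin{proof}
Let $i_a$ be an agent missed by all of $G_a$. Call these agents, which need not be distinct, \emph{students}. Let $T<2t$ be the least power of two with $T\ge t$. Choose $T$ other agents as \emph{teachers}, and denote their outputs by $A_1,\dots,A_T$. Let $H$ consist of $t$ columns of a $T\times T$ Hadamard matrix, so its entries are $\pm1$ and its columns are orthogonal.

Name two copies of each source $+1$ and $-1$. On $S_0$, everyone uses copy $+1$. On $G_a$, all students use copy $x_a$ and teacher $\tau$ uses copy $H_{\tau a}$. On the remaining sources, students use $+1$ and teachers use $-1$. Define
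\[
v_a=\frac1T\sum_{\tau=1}^TH_{\tau a}A_\tau .
\]
Bessel's inequality gives $\sum_av_a^2\le1$, and hence $\sum_a|v_a|\le\sqrt t$, for every realization.

By (P1), the joint law of $Y_{i_a}$ and the teachers' outputs does not depend on $x_a$. Thus $\E[v_ax_aY_{i_a}]=0$. The students have a common wiring, so they disagree with probability at most $\delta$. Therefore
\[
\Big|\sum_a\E[v_ax_aY_{i_1}]\Big|=\Big|\E\sum_av_ax_a(Y_{i_1}-Y_{i_a})\Big|\le2\delta\sqrt t .
\]
For each $\tau$, the vector $x'=(H_{\tau a}x_a)_a$ is uniform, and the wirings of teacher $\tau$ and the students coincide exactly on $S(x')$. The sum on the left is consequently the average, over teachers $i$, of $\E[R_{i\,i_1}(S(x))\sum_ax_a]$. By \eqref{eq:basic}, replacing $R_{i\,i_1}$ by $R$ changes it by at most $4\delta\,\E|\sum_ax_a|\le4\delta\sqrt t$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The team-wide lottery in the strong duality theorem of \cite{KS} cannot be replaced by independent sources that each miss an agent, whether they are classical, quantum or no-signaling. With one constraint, a fixed Slater margin and $k=N-1$, the three classes have asymptotically the same worst-case gap.

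Three questions are not settled here. For no-signaling sources with $N-k\to\infty$, the bounds in Theorem \ref{thm:gap}(a) and (c) do not match. Our lower bounds do not grow with $K$. Finally, Theorem \ref{thm:gap}(d) is asymptotic, and leaves room for a non-classical advantage in lower-order terms.

\appendices
\section{Auxiliary Facts and Results}\label{app:facts}
\begin{prop}[Strong Duality over All Mixtures {\cite[Theorem 1]{KS}}]\label{prop:KS}
Under Assumption \ref{as:costs}, $\opt=\sup_{\lambda\ge0}\inf_{\mu\in\M_1(\U)}\wh L(\mu,\lambda)$. If a feasible mixture exists, then $\opt$ is attained.
\end{prop}

\begin{prop}[Carath\'eodory Reduction]\label{prop:atoms}
Under Assumption \ref{as:costs}, for every mixture $\mu$ there is a mixture $\nu$ with at most $K+1$ atoms such that $\wh D(\nu)=\wh D(\mu)$ and $\wh C(\nu)\le\wh C(\mu)$.
\end{prop}
\begin{proof}
The mean of a bounded random vector in $\mathbb R^{K+1}$ is a finite convex combination of its values. We may therefore assume that $\mu$ has finite support. Minimizing $\wh C$ on this support with $\wh D$ fixed is a linear program with $K+1$ equality constraints. Take a basic optimal solution.
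\end{proof}

\begin{prop}[Central Binomial Coefficients]
The numbers in Lemma \ref{lem:threshold} satisfy $\beta_n\le n^{-1/2}$ and $\beta_n\sqrt n\to\sqrt{2/\pi}$.
\end{prop}

\begin{prop}[Norm of a Random Matrix {\cite[Theorem 4.6.1]{Vershynin}}]\label{prop:matrix}
Let a $T\times m$ matrix have independent, centered rows with identity covariance and sub-Gaussian norm at most $\sigma$. For $a\ge0$, its operator norm is at most $\sqrt T+C_0\sigma^2(\sqrt m+a)$ with probability at least $1-2e^{-a^2}$. Here $C_0$ is an absolute constant.
\end{prop}

\begin{prop}[Gaussian Isoperimetric Profile; see \cite{Bobkov}]\label{prop:profile}
Let $\Phi$ be the standard normal distribution function, and put $J(y)=2\Phi'(\Phi^{-1}((1+y)/2))$. On $(-1,1)$, the function $J$ is smooth, even and positive, and $JJ''=-1$. Its maximum is $J(0)=\sqrt{2/\pi}$, and $J(y)\to0$ as $y\to1$.
\end{prop}

\section{A Sharp Agreement Inequality for No-Signaling Sources}\label{app:sharp}
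We prove Theorem \ref{thm:agree}(c). After passing to a subsequence, we may assume that $\delta\sqrt N$ converges and that $\delta\sqrt N\le1$. Assign each source to an agent that it misses, and use only wirings that are constant on each of the $N$ resulting groups. We may thus assume that $\J=[N]$ and that source $j$ misses agent $j$.

The plan is to reveal the students' wiring in $L$ blocks. Averages of teachers' outputs then form an approximate martingale, whose increments we bound by conditional probabilities of disagreement. Each block is analyzed in a separate experiment, so the same teachers can serve for all blocks.

Fix $\theta\in(0,1)$, an integer $q\ge8$, and an integer $L$ that is large in terms of $q$. Put
\[
w=\frac1{L+1},\quad t=\frac NL,\quad B=\lceil L^{3/4}\rceil,\quad T=\lceil NL^{-7/8}\rceil,\quad V=\lceil\sqrt N\rceil .
\]
Below, $o(1)$ denotes a number or random variable that tends to zero in mean absolute value as $N\to\infty$, with $\theta,q,L$ fixed. The symbol $\epsilon_L$ denotes a number that is independent of $N$ and tends to zero as $L\to\infty$, with $\theta,q$ fixed. Constants $C_q,C_\theta,C_{q,\theta}$ depend only on their subscripts.

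\subsection{The Experiments}
\emph{Layout.} Make each agent a teacher independently with probability $1/q$. The others form the set $\Sigma$ of students. Give the students independent uniform labels in $[0,1]$, and draw an independent offset $U$ uniformly from $[0,w]$. Let $W_0$ consist of the students with labels at most $U$. For $l\in[L]$, let $W_l$ consist of those with labels in $(U+(l-1)w,U+lw]$. Write $W_{\le l}=W_0\cup\dots\cup W_l$ and $W_{<l}=W_{\le l-1}$. We call these choices the \emph{layout}.

Except with probability exponentially small in $N$, there are at least $N/(2q)$ teachers and $1\le|W_l|\le t$ for all $l\in[L]$. On exceptional layouts we run no experiment and set all observed variables to zero. All quantities below are polynomially bounded in $N$, so this affects expectations by $o(1)$.

\emph{Queries.} A \emph{point} $y\in[q]^\Sigma$ denotes the wiring that uses copy $y_j$ of each source $j\in\Sigma$, and copy 1 of the other sources. All students use one uniformly random point $x$. Let $\G$ be the event that they disagree. Let $F$ be their common output outside $\G$, and $F=0$ on $\G$.

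To \emph{query} a list of points, assign them to distinct teachers, chosen uniformly at random. The answer $A(y)$ is the output of the teacher assigned to $y$. Repeated points count as separate queries. All points are drawn before any output is seen. Conditionally on the layout and the points, (P1) and (P2) give the following.
\begin{enumerate}
\item[(Q1)] Permuting or deleting queries acts on the joint law of the answers and the students' outputs by permuting or deleting the corresponding answers.
\item[(Q2)] With the query points held fixed, the law of the answers does not depend on $x$. Their joint law with $Y_j$, for $j\in\Sigma$, does not depend on $x_j$.
\item[(Q3)] We have $\pr(\G)\le\delta$, and a query at $x$ satisfies $\pr(A(x)\ne F)\le\delta$.
\end{enumerate}

For $S\subseteq\Sigma$, let $r(S)$ be the expected product of the answers at two uniform points that are equal on $S$ and independent elsewhere. Let $\bar r(u)$ be the average of $r(S)$ over a $u$-random subset of $\Sigma$. Both depend on the set of teachers, and we set them to zero if there are fewer than two teachers.

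Averaged over the set of teachers, the two wirings in $\bar r(u)$ coincide on a $u'$-random subset of $[N]$, where $u'=1-(1-1/q)^2(1-u)$. Note that $u\le u'\le u+2/q$. Lemma \ref{lem:stable}, \eqref{eq:basic} and $b\to0$ give, uniformly for $0\le u\le w$,
\begin{equation}\label{eq:ends}
\E\bar r(1-u)\ge1-40\sqrt w-o(1),\qquad \E\bar r(u)\le40\sqrt{w+2/q}+o(1).
\end{equation}

\emph{Statistics.} We use two kinds of queries, with fresh random choices for each $l$.
\begin{itemize}
\item For $0\le l\le L$, query $V$ points that equal $x$ on $W_{\le l}$ and are independent and uniform elsewhere. Let $X_l$ be the mean answer. For $l\ge1$, put $\Delta_l=X_l-X_{l-1}$.
\item For $l\in[L]$, draw independent uniform $s^1,\dots,s^T\in[q]^{W_l}$ and $z^1,\dots,z^B\in[q]^{\Sigma\setminus W_{\le l}}$. Row $\tau$ consists of the $B$ queries in
\[
h_\tau=\frac1B\sum_{a=1}^BA(x_{W_{<l}},s^\tau,z^a).
\]
Let $S_l^2$ be the empirical variance of $h_1,\dots,h_T$, and $\wh S_l^2$ that of $h_1,\dots,h_V$, with divisors $T$ and $V$.
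\end{itemize}
The \emph{base experiment} measures the students' outputs and all $X_l$ and $\wh S_l$. It makes $o(N)$ queries. \emph{Experiment $l$} adds the remaining rows for block $l$. We also allow $O(V)$ auxiliary queries. The total is at most $2NL^{-1/8}+o(N)$, so there are enough teachers. By (Q1), the base variables have the same joint law in every experiment.

For $1\le l\le L+1$, let $\F_l$ be generated by the layout, $X_0,\dots,X_{l-1}$, and $\wh S_1,\dots,\wh S_{\min\{l,L\}}$. Define
\[
\gamma_l=\sqrt t\;\pr(\G\mid\F_l).
\]
This is a non-negative martingale with $\E\gamma_l\le\delta\sqrt t\le L^{-1/2}$.

\begin{lem}[Increment Bounds]\label{lem:increments}
There are $\F_l$-measurable variables $\Lambda_l$ with $\sum_{l=1}^L\E|\Lambda_l|\le\epsilon_L+o(1)$ such that, for $l\in[L]$,
\[
\E[\Delta_l\mid\F_l]=o(1),\qquad
\E[\Delta_l^2\mid\F_l]\le\gamma_l^2+\Lambda_l+o(1),\qquad
\E[|\Delta_l|^3\mid\F_l]\le C_q(\gamma_l^3+|\Lambda_l|)+o(1).
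\]
\end{lem}

\subsection{Proof of Theorem \ref{thm:agree}(c)}
Let $f(y)=J(\theta y)$, with $J$ from Proposition \ref{prop:profile}. On $[-1,1]$, this function is smooth, $0<f(1)\le f\le1$, and $ff''\ge-1$. Put $m_l=\E[f(X_l)\mid\F_l]$. We have $m_l^2\ge f(X_{l-1})^2+2f(X_{l-1})(m_l-f(X_{l-1}))$. Taylor's formula and Lemma \ref{lem:increments} then give
\[
m_l^2+\gamma_l^2\ge f(X_{l-1})^2-e_l,\qquad\text{where }0\le e_l\le C_{q,\theta}(\gamma_l^3+|\Lambda_l|)+o(1).
\]
Define $\Psi_l=\big(f(X_{l-1})^2+(l-1)\gamma_l^2\big)^{1/2}$. Jensen's inequality for the Euclidean norm yields
\[
\E[\Psi_{l+1}\mid\F_l]\ge\sqrt{m_l^2+l\gamma_l^2}\ge\sqrt{\max\{\Psi_l^2-e_l,0\}}\ge\Psi_l-e_l/f(1).
\]
Let $\ell$ be the first $l\le L$ with $\gamma_l>L^{-5/12}$, or $L+1$ if there is none. The maximal inequality gives $\pr(\ell\le L)\le L^{-1/12}$. Also, $\sum_{l<\ell}\gamma_l^3\le L^{-1/4}$. Summing up to the stopping time $\ell$, we obtain
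\[
\E f(X_0)-\epsilon_L-o(1)\le\E\Psi_\ell\le\E f(X_{\ell-1})+\sqrt L\,\E\gamma_\ell\le\E f(X_L)+L^{-1/12}+\delta\sqrt N .
\]
Now $\E X_0^2=\E\bar r(U)+o(1)$ and $\E X_L^2=\E\bar r(1-w+U)+o(1)$. Since $f$ is smooth and even,
\[
f(0)-C_\theta y^2\le f(y)\le f(1)+C_\theta(1-y^2)\qquad\text{on }[-1,1].
\]
With \eqref{eq:ends}, this gives
\[
\lim_{N\to\infty}\delta\sqrt N\ge\sqrt{2/\pi}-J(\theta)-40C_\theta\sqrt{w+2/q}-\epsilon_L .
\]
Let $L\to\infty$, then $q\to\infty$, and finally $\theta\to1$. This proves the theorem, given Lemma \ref{lem:increments}. \hfill$\square$

\subsection{Proof of the Increment Bounds}
We work in experiment $l$ and build a linear predictor of $\Delta_l$. Fix an orthonormal basis of the mean-zero functions on $[q]$, under the uniform measure. For $s\in[q]^{W_l}$, let $\chi(s)$ list the values of these $q-1$ functions at every coordinate of $s$. Then
\begin{equation}\label{eq:kernel}
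\langle\chi(s),\chi(s')\rangle=\sum_{j\in W_l}\big(q\one\{s_j=s'_j\}-1\big).
\end{equation}
Let $\bar h$ be the mean of $h_1,\dots,h_T$, and define
\[
v=\frac1T\sum_{\tau=1}^T(h_\tau-\bar h)\chi(s^\tau),\qquad
Z_l=\langle v,\chi(x_{W_l})\rangle=\sum_{j\in W_l}v_j(x_j).
\]
Here $v_j$ is a mean-zero function on $[q]$, and $\|v\|^2=\sum_j\|v_j\|_2^2$.

None of the queries that define $\F_l$ or $v$ uses $x$ outside $W_{<l}$. By (Q2), $x_{W_l}$ is therefore uniform given $\F_l$ and $v$. Since $v_j^2\le q\|v_j\|_2^2$ pointwise,
\begin{equation}\label{eq:moments}
\E[Z_l\mid\F_l,v]=0,\qquad\E[Z_l^2\mid\F_l,v]=\|v\|^2,\qquad\E[Z_l^4\mid\F_l,v]\le(q+3)\|v\|^4 .
\end{equation}

The vectors $\chi(s^\tau)$ are independent and centered, with identity covariance and dimension at most $qt$. By Hoeffding's inequality, their sub-Gaussian norms are $O(\sqrt q)$. Apply Proposition \ref{prop:matrix} with $a=\sqrt t$. Except with probability $2e^{-t}$, we get $\|v\|\le\kappa S_l$, where $\kappa=1+C_qL^{-1/16}\le2$. We always have $\|v\|\le\sqrt{qN}$.

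By (Q1), the variables $h_\tau\in[-1,1]$ are exchangeable given the layout and $\one_\G$. Comparing the averages of $h_\tau$, and of $h_\tau^2$, over the first $V$ rows and over all rows gives $\E[|S_l^2-\wh S_l^2|\mid\one_\G]=O(V^{-1/2})$. Put $H_l=\kappa\wh S_l\le2$, which is $\F_l$-measurable. Since $\pr(\G)\le N^{-1/2}$, we conclude that
\begin{equation}\label{eq:norm}
\|v\|\le H_l+\xi,\qquad\text{where }\xi\ge0,\quad\E\xi^3=o(1),\quad\sqrt N\,\E[\xi\one_\G]=o(1).
\end{equation}
Finally, define
\[
\sigma_l^2=\E[\Delta_l^2\mid\F_l],\qquad a_l=\E[Z_l\Delta_l\mid\F_l],\qquad\Lambda_l=H_l^2+\sigma_l^2-2a_l .
\]
These are functions of the base variables, so they are defined in every experiment.

\begin{proof}[Proof of Lemma \ref{lem:increments}]
Let $X'$ be the mean of $V$ auxiliary queries generated in the same way as those of $X_{l-1}$. A single query of $X_l$ and a single query of $X'$ have the same joint law with the variables generating $\F_l$. Hence $\E[X_l\mid\F_l]=\E[X'\mid\F_l]$. Exchangeability gives $\E(X'-X_{l-1})^2\le4/V$, which proves the first bound.

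By \eqref{eq:moments} and \eqref{eq:norm},
\begin{equation}\label{eq:error}
0\le\E[(Z_l-\Delta_l)^2\mid\F_l]\le\Lambda_l+o(1).
\end{equation}
Thus the negative part of $\Lambda_l$ is $o(1)$, and Lemma \ref{lem:predict} gives $\sum_l\E|\Lambda_l|\le\epsilon_L+o(1)$. Lemma \ref{lem:charge} gives
\begin{equation}\label{eq:square}
\sigma_l^2+H_l^2-2H_l\gamma_l\le\Lambda_l+o(1).
\end{equation}
The second bound follows because $H_l^2-2H_l\gamma_l\ge-\gamma_l^2$.

On the event $H_l\ge4\gamma_l$, \eqref{eq:square} gives $H_l^2\le2|\Lambda_l|+o(1)$. As $H_l\le2$, we have $H_l^3\le64\gamma_l^3+4|\Lambda_l|+o(1)$ in all cases. Since $|\Delta_l|\le2$, distinguishing whether $|Z_l|\ge|\Delta_l|/2$ shows that
\[
|\Delta_l|^3\le8|Z_l|^3+8(Z_l-\Delta_l)^2 .
\]
By \eqref{eq:moments} and \eqref{eq:norm}, $\E[|Z_l|^3\mid\F_l]\le C_qH_l^3+o(1)$. Together with \eqref{eq:error}, this proves the third bound.
\end{proof}

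\begin{lem}[Accuracy of the Linear Predictors]\label{lem:predict}
$\sum_{l=1}^L\E\Lambda_l\le\epsilon_L+o(1)$.
\end{lem}
\begin{proof}
Let $\Theta=1-\E r(\emptyset)\le2$. We estimate the three terms of $\Lambda_l$ in turn.

Expanding the averages gives $\E\Delta_l^2=\E[r(W_{\le l})-r(W_{<l})]+o(1)$. The same computation, applied to $X_0$ and an auxiliary average over $V$ independent points, gives $\E r(W_0)\ge\E r(\emptyset)-o(1)$. Telescoping yields
\begin{equation}\label{eq:sum1}
\sum_l\E\sigma_l^2\le\Theta+o(1).
\end{equation}

Different rows use the same $z^1,\dots,z^B$. Given the layout, therefore,
\[
\E h_1^2=\tfrac1B+\big(1-\tfrac1B\big)r(W_{\le l}),\qquad
\E[h_1h_2]=\tfrac1B\,r(\Sigma\setminus W_l)+\big(1-\tfrac1B\big)r(W_{<l}).
\]
The set $\Sigma\setminus W_l$ is a $(1-w)$-random subset of $\Sigma$. By \eqref{eq:ends},
\[
\E\wh S_l^2\le\tfrac12\E(h_1-h_2)^2\le\E\sigma_l^2+40\sqrt w/B+o(1).
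\]
Since $L\sqrt w/B\le L^{-1/4}$ and $\kappa=1+\epsilon_L$,
\begin{equation}\label{eq:sum2}
\sum_l\E H_l^2\le\Theta+\epsilon_L+o(1).
\end{equation}

By \eqref{eq:moments}, $\E a_l=\E[Z_lX_l]$. For $\tau'\ne\tau$, the term $h_{\tau'}\langle\chi(s^\tau),\chi(x_{W_l})\rangle X_l$ has mean zero: delete row $\tau$ by (Q1), and average over $s^\tau$. Next, a point $y$ in row $\tau$ and a point $y'$ used for $X_l$ are equal on $W_{<l}$ and independent elsewhere. On $W_l$ they equal $s^\tau$ and $x_{W_l}$, respectively. Weighting by $q\one\{y_j=y'_j\}$ amounts to making them equal at $j$ as well. Hence \eqref{eq:kernel} gives
\[
\E[Z_lX_l\mid\text{layout}]=\Big(1-\frac1T\Big)\sum_{j\in W_l}\big[r(W_{<l}\cup\{j\})-r(W_{<l})\big].
\]
Given $\Sigma$ and $U$, each student lies in $W_l$ with probability $w$, and the labels are independent. The last sum therefore has conditional mean $w\,\bar r'(U+(l-1)w)$. Averaging over $U$ turns this into $\bar r(lw)-\bar r((l-1)w)$. Summing over $l$ and using \eqref{eq:ends}, we get
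\begin{equation}\label{eq:sum3}
\sum_l\E a_l=\E[\bar r(1-w)-\bar r(0)]+o(1)\ge\Theta-40\sqrt w-o(1).
\end{equation}
The lemma follows from \eqref{eq:sum1}, \eqref{eq:sum2} and \eqref{eq:sum3}.
\end{proof}

\begin{lem}[Predictability Forces Disagreement]\label{lem:charge}
For each $l\in[L]$, $a_l\le H_l\gamma_l+o(1)$.
\end{lem}
\begin{proof}
Let $\phi$ be any $\F_l$-measurable variable with values in $[0,1]$. All errors below are uniform in $\phi$. Neither $\phi$ nor $Z_l$ uses $x$ outside $W_{\le l}$. An auxiliary query at $x$ thus has the same joint law with $(\phi,Z_l)$ as any one query of $X_l$. By \eqref{eq:moments}, (Q3) and Cauchy--Schwarz,
\[
\E[\phi a_l]=\E[\phi Z_lX_l]=\E[\phi Z_lA(x)]=\E[\phi Z_lF]+o(1).
\]
Fix $j\in W_l$ and keep only the queries that define $\phi$ and $v$. Their points do not involve $x_j$. By (Q2), $x_j$ is uniform given the layout and $(\phi,v,Y_j)$, so $\phi\,v_j(x_j)Y_j$ has conditional mean zero. Since $F=Y_j-Y_j\one_\G$,
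\[
\E[\phi Z_lF]\le\E\Big[\phi\,\one_\G\sum_{j\in W_l}|v_j(x_j)|\Big].
\]
Given the layout and $v$, the sum has independent terms, mean at most $\sqrt t\,\|v\|$, and variance at most $\|v\|^2$. By Cauchy--Schwarz, its deviation from the mean contributes at most $(\delta\,\E\|v\|^2)^{1/2}=o(1)$. Using \eqref{eq:norm},
\[
\E[\phi a_l]\le\sqrt t\,\E[\phi\one_\G H_l]+o(1)=\E[\phi H_l\gamma_l]+o(1).
\]
Take $\phi=\one\{a_l>H_l\gamma_l\}$.
\end{proof}

\end{document}
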